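# Lipschitz solutions of perturbed parameterized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that a solution of a slightly perturbed monotone variational inequality can be chosen as a locally Lipschitz function of a parameter in a metric space. The Banach space is arbitrary. The operators are assumed equi-continuous in the parameter and continuous on finite dimensional subsets, and their convex combinations must satisfy a density condition. This condition is automatic in reflexive spaces, on weakly compact sets, and for gradients of convex functions. It replaces a hypothesis of Georgiev's continuous selection theorem, which we show to be insufficient. For a bounded constraint set and Lipschitz dependence on a parameter in a closed convex subset of $\mathbb R^d$, we obtain a global Lipschitz constant independent of the Banach space. A $C^1$ selection need not exist, even in the plane.

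**Keywords** Variational inequality · Monotone operators · Variational principle · Lipschitz selection

## 1 Preliminaries

Let $Y$ be a non-empty closed convex subset of a real Banach space $E$, and let $B:Y\to E^*$. The variational inequality $(B,Y)$ is the problem

$$\text{find } v\in Y \quad\text{with}\quad \langle B(v),v-y\rangle\le 0\qquad\forall y\in Y. \tag{1}$$

When $B=A(x,\cdot)$ depends on a parameter, solutions may fail to exist, or may jump as $x$ varies. Georgiev [7, Theorem 2.1] proposed to remove both difficulties by a small perturbation, modelled on the Borwein–Preiss principle [2]. He considers a Fréchet smooth space and monotone operators, continuous on finite dimensional subsets and equi-continuous in a paracompact parameter, such that

$$\inf_{z\in Y}\sup_{y\in Y}\langle A(x,y),z-y\rangle=0. \tag{2}$$

Suppose that $y_0$ is continuous and $\langle A(x,y),y_0(x)-y\rangle\le\varepsilon$ for all $x,y$. His theorem asserts, for $\lambda>0$ and $p>1$, that some continuous $v$ with $\|v-y_0\|<\lambda$ solves (1) for the operator

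$$A(x,y)+\frac{\varepsilon}{\lambda^p}\nabla\sum_{n\ge0}\mu_n\|y-y_n(x)\|^p. \tag{3}$$

Here $\mu_n>0$, $\sum\mu_n=1$, and the $y_n$ are continuous $Y$-valued mappings converging uniformly to $v$. Parametric principles for convex functions are due to Georgiev [6], Veselý [19], and Deville and Procházka [5]; see also [3] for paths of support points. The dependence obtained in these works is continuous. Han and Pang [9] study continuous and Lipschitz selections for unperturbed problems in finite dimensions.

Our aim is to replace continuity by the Lipschitz property. For Lipschitz data in a Hilbert space this is classical, since adding a small multiple of the identity makes the operator strongly monotone. That argument is not available for a general norm. We show that locally Lipschitz solutions exist nevertheless (Theorem 2.1). With finitely many parameters, Lipschitz data and bounded $Y$, the Hilbert space estimate survives up to a factor depending only on the number of parameters (Theorem 2.2).

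Condition (2) has to be modified first. The proof in [7] applies it to the perturbed operators, for which it was not assumed, and the theorem is false as stated there (Remark 2.8). We use the following condition instead.

Give $Z=E\times E^*$ the norm $(\|y\|^2+\|y^*\|^2)^{1/2}$. For $z=(y,y^*)$ and $\kappa>0$ put $q(z)=\langle y^*,y\rangle$ and

$$R_\kappa(z)=q(z)+\frac\kappa2\|y\|^2+\frac1{2\kappa}\|y^*\|^2\ \ge\ \frac12\Big(\sqrt\kappa\,\|y\|-\frac{\|y^*\|}{\sqrt\kappa}\Big)^2. \tag{4}$$

Let $B$ be monotone and weak\* continuous on the finite dimensional subsets of $Y$. Define

$$M(B)=\{(y,y^*):\ y\text{ solves }(B-y^*,Y)\}.$$

By Minty's lemma [11, Ch. III, Lemma 1.5], $M(B)$ is the zero set of the lower semicontinuous function

$$G_B(y,y^*)=\sup_{y'\in Y}\langle B(y')-y^*,y-y'\rangle\ge0,\qquad (y,y^*)\in Y\times E^*.$$

We call such a $B$ *admissible* if

$$\inf_{z\in M(B)}R_\kappa(z-c)=0\qquad\forall c\in Z,\ \forall\kappa>0. \tag{5}$$

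This is the quasidensity of Simons [17], which for maximal monotone operators is equivalent to Gossez's type (D); see [13,17]. It holds in the following two cases, both stable under convex combinations.

(a) *The bounded closed convex subsets of $Y$ are weakly compact*, as happens when $E$ is reflexive. Let $c=(y_1,y_1^*)$ and $f=\frac\kappa2\|\cdot-y_1\|^2$. The sets
$$\{y\in Y:\langle B(y')-y_1^*,y-y'\rangle+f(y)\le f(y')\},\qquad y'\in Y,$$
are weakly compact and, by monotonicity, form a KKM family. By Ky Fan's lemma they have a common point $y$. Minty's argument and the subdifferential sum rule give $w^*\in\partial f(y)$ with $z=(y,y_1^*-w^*)\in M(B)$. Then $R_\kappa(z-c)=0$.

(b) *$B(y)\in\partial f(y)$ on $Y$, where $f$ is convex and lower semicontinuous with domain $Y$.* Then $M(B)$ is the graph of $\partial f$. The graph of the subdifferential of any proper lower semicontinuous convex function satisfies (5) for $\kappa=1$ [17], and we apply this to $f/\kappa$. In particular, constant operators are admissible on every $Y$.

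## 2 Main result

No assumption is made on the norm of $E$.

**Theorem 2.1** *Let $X$ be a metric space and $A:X\times Y\to E^*$. Suppose that the family $\{A(\cdot,y):y\in Y\}$ is equi-continuous and that every convex combination of the operators $A(x,\cdot)$ is admissible. Let $\varepsilon,\lambda,\gamma:X\to(0,\infty)$ and $y_0:X\to Y$ be continuous, with $\gamma>\varepsilon/\lambda$ and*

$$\langle A(x,y),y_0(x)-y\rangle\le\varepsilon(x)\qquad\forall x\in X,\ \forall y\in Y.$$

*Then there are a locally Lipschitz mapping $v:X\to Y$ and a mapping $\xi:X\to E^*$ such that*

$$\langle A(x,v(x))+\xi(x),v(x)-y\rangle\le0\qquad\forall x\in X,\ \forall y\in Y, \tag{6}$$

$$\|v(x)-y_0(x)\|<\lambda(x),\qquad\|\xi(x)\|<\gamma(x)\qquad\forall x\in X. \tag{7}$$

*If every $A(x,\cdot)$ is norm continuous, then $\xi$ can be taken continuous.*

**Theorem 2.2** *Let $Y$ be bounded and let $X\subset\mathbb R^d$ be closed and convex. Suppose that every $A(x,\cdot)$ is admissible and that, for some $K>0$,*
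$$\|A(x,y)-A(x',y)\|\le K|x-x'|\qquad\forall x,x'\in X,\ \forall y\in Y.$$
*Then for every $\gamma>0$ there are $v$ and $\xi$ satisfying (6), with*

$$\|\xi\|\le\gamma,\qquad \operatorname{Lip}(v)\le C_d\,\frac{K\operatorname{diam}Y}{\gamma},$$

*where $C_d$ depends only on $d$. If every $A(x,\cdot)$ is norm continuous, then $\xi$ can be taken continuous.*

We need two lemmas. The first combines the iteration of Marques Alves and Svaiter [12] with a selection argument in the spirit of [6,7].

**Lemma 2.3** *Let $S$ be paracompact. Let $B:S\times Y\to E^*$ be continuous in $s$, with every $B(s,\cdot)$ admissible. For any continuous $c:S\to Z$ and $\kappa,\eta:S\to(0,\infty)$ there is a continuous $z:S\to Z$ such that*
$$z(s)\in M(B(s,\cdot)),\qquad R_{\kappa(s)}(z(s)-c(s))<\eta(s).$$

*Proof* Write $G=G_{B(s,\cdot)}$. The function $G+q$ is a supremum of affine functions. Evaluating it at a midpoint and using $G\ge0$, we get

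$$q(z-z')\ge-2G(z)-2G(z'). \tag{8}$$

We first find a continuous $z:S\to Y\times E^*$ with

$$G(z)+R_\kappa(z-c)<\eta\quad\text{on }S. \tag{9}$$

For $s_0\in S$, condition (5) gives $(y,y^*)\in M(B(s_0,\cdot))$ satisfying (9) at $s_0$. The point $(y,y^*+B(s,y)-B(s_0,y))$ lies in $M(B(s,\cdot))$ and satisfies (9) for $s$ near $s_0$. The left side of (9) is convex in $z$, so a partition of unity joins these local choices.

Fix a solution $z_0$ of (9) with right side $1$. Any other such solution satisfies $q(z-z_0)\ge-4$ by (8). Together with $R_\kappa(z-c)<1$, this bounds $\|z-c\|$ by a continuous function independent of $z$. We can therefore choose a continuous $\eta_1:S\to(0,1]$ so small that, if $z_1$ solves (9) with right side $\eta_1$, then
$$R_\kappa(z-c)<\eta\quad\text{whenever}\quad\|z-z_1\|\le5\sqrt{\eta_1}.$$

Take such a $z_1$ and put $\eta_n=4^{1-n}\eta_1$. Choose successively continuous $z_{n+1}$ with
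$$G(z_{n+1})+R_1(z_{n+1}-z_n)<\eta_{n+1}.$$
By (8), $\|z_{n+1}-z_n\|^2\le5\eta_n$. Hence $z_n$ converges locally uniformly to a mapping $z$ with $G(z)=0$ and $\|z-z_1\|\le5\sqrt{\eta_1}$. □

For the second lemma, let $P$ be a closed convex subset of a finite dimensional normed space. Let $B(\pi,\cdot)$, $\pi\in P$, be admissible operators with
$$\|B(\pi,y)-B(\pi',y)\|\le K\|\pi-\pi'\|.$$
Write $u=(\pi,y)$ and $\|u\|=\max(\|\pi\|,\|y\|)$. The set

$$\mathcal M=\{(\pi,y,y^*):\pi\in P,\ (y,y^*)\in M(B(\pi,\cdot))\}$$

is closed. Regard $q$ as a quadratic form in $\phi=(u,y^*)$ which ignores $\pi$. Monotonicity gives

$$q(\phi-\phi')\ge\langle B(\pi,y)-B(\pi',y'),y-y'\rangle\ge-K\|u-u'\|^2\qquad\forall\phi,\phi'\in\mathcal M. \tag{10}$$

From now on $C$ denotes constants depending only on $d$.

**Lemma 2.4** *Let $U\subset\mathbb R^d$ be open and convex. Let $r:U\to(0,\infty)$ be of class $C^2$, with*

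$$r\le\operatorname{dist}(\cdot,\mathbb R^d\setminus U),\qquad|Dr|\le1,\qquad|D^2r|\le1/r. \tag{11}$$

*Let $\beta=m\circ r$, where $m:(0,\infty)\to(0,\infty)$ is concave and non-decreasing. Let $L>0$ satisfy $KLr\le\beta$. Suppose that $\phi=(u,y^*):U\to\mathcal M$ is continuous and that*
$$\|u(s)-u(t)\|\le Lr(t),\qquad\|y^*(s)-y^*(t)\|\le\beta(t)\qquad\text{if }|s-t|\le r(t)/2.$$
*Then there is a continuous $\tilde\phi=(\tilde u,\tilde y^*):U\to\mathcal M$ such that*
$$\operatorname{Lip}(\tilde u)\le CL,\qquad\|\tilde u-u\|\le CLr,\qquad\|\tilde y^*-y^*\|\le C\beta.$$

The proof alternates smoothing and correction, as in Nash's method [15]. The size of a correction is governed by $q$. We keep $q$ small by applying Minty's change of variables [14] in the Euclidean parameter space, where it increases Lipschitz constants only slightly.

*Proof* Let $\theta_0>0$ be sufficiently small in terms of $d$. Given $0<\rho\le\theta\le\theta_0$, put $h=\rho r$, and let $V_t$ be the closed ball with centre $t$ and radius $2h(t)$.

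Call a Borel mapping $\phi:U\to\mathcal M$ with separable range *$(\theta,\rho,\ell)$-regular* if $Kh\le\theta^9\beta$ and, for all $t\in U$ and $s,s'\in V_t$,

$$\begin{aligned}
\|u(s)-u(s')\|&\le\ell|s-s'|+\theta^2h(t),\\
\|y^*(s)-y^*(s')\|&\le\theta\beta(t),\\
q(\phi(s)-\phi(s'))&\le\theta^9\beta(t)h(t).
\end{aligned} \tag{12}$$

**Claim** *If $\phi$ is $(\theta,\rho,\ell)$-regular and $\ell\le2$, there is a $(\theta/2,\theta^4\rho,\ell+C\theta)$-regular mapping $\phi_1$ with*
$$\|u_1-u\|\le Ch,\qquad\|y_1^*-y^*\|\le C\theta\beta.$$

*Proof of the Claim* Define the following functions on $U$:

$$a=\theta^7h,\qquad b=\theta^2\beta,\qquad e=ab=\theta^9\beta h,\qquad\kappa=b/a,\qquad\mu=\theta^3h^2/e.$$

Then

$$Kh^2\le e,\qquad K\le\theta^{14}\kappa,\qquad K\mu\le\theta^3. \tag{13}$$

We have $|Dh|\le\theta$. By concavity of $m$, the increments of $\log\beta$ are no larger in absolute value than those of $\log h$. Thus, for $t'\in V_t$, the values at $t$ and $t'$ of each of $h,\beta,a,b,e,\kappa,\mu$ have ratio $1+O(\theta|t-t'|/h)$. Functions written without an argument are evaluated at $t$. By (10), (12) and (13),

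$$|q(\phi(s)-\phi(s'))|\le Ce\qquad\forall s,s'\in V_t. \tag{14}$$

**Step 1: smoothing.** Put

$$j_t(s)=\Big(1-\frac{|s-t|^2}{h(t)^2}\Big)_+,\qquad k_t(s)=c_d\,h(t)^{-d}j_t(s)^9,$$

where $c_d$ makes $\int k_t=1$. By (11),

$$|D_t^ik_t(s)|\le Ch^{-d-i}j_t(s)^{9-i},\qquad i=1,2. \tag{15}$$

The mapping $\bar\phi(t)=(\bar u(t),\bar y^*(t))=\int k_t(s)\phi(s)\,ds$ is of class $C^2$, and its $\pi$-component lies in $P$. Since $\int D_t^ik_t=0$, (12) gives
$$\|D^2\bar u\|\le C/h,\qquad\|D\bar y^*\|\le C\theta\beta/h.$$

Let $|t'-t|=\theta h$. Comparing the values of $u$ at $t+h(t)\zeta$ and $t'+h(t')\zeta$ for $|\zeta|\le1$, we obtain
$$\|\bar u(t')-\bar u(t)\|\le\ell(1+\theta)\theta h+\theta^2h.$$
Taylor's formula now yields

$$\|D\bar u\|\le\ell+C\theta. \tag{16}$$

For a signed measure $\nu$ of total mass zero on $V_t$,
$$q\Big(\int\phi\,d\nu\Big)=-\frac12\iint q(\phi(s)-\phi(s'))\,d\nu(s)\,d\nu(s').$$
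Taking $d\nu=(k_t-k_{t'})\,ds$ and using (14), we get

$$|q(\bar\phi(t)-\bar\phi(t'))|\le Ce\,|t-t'|^2/h^2\qquad\text{if }|t-t'|\le\theta h. \tag{17}$$

Likewise, for every point $z\in\mathcal M$,

$$F_z(t):=\int k_t(s)\,q(z-\phi(s))\,ds=q(z-\bar\phi(t))+N(t), \tag{18}$$

where $N(t)=\frac12\iint k_t(s)k_t(s')\,q(\phi(s)-\phi(s'))\,ds\,ds'$ satisfies $|N|\le Ce$.

**Step 2: correction.** Lemma 2.3 gives a continuous $\psi:U\to\mathcal M$ of the form

$$\psi=\bar\phi+(0,w,w^*),\qquad R_\kappa(w,w^*)<\theta^{22}e. \tag{19}$$

By (18), (10) and (13),
$$\langle w^*,w\rangle\ge-K(\|w\|+Ch)^2-Ce\ge-2K\|w\|^2-Ce.$$
Insert this in (19). Since $K\le\theta^{14}\kappa$, $e/\kappa=a^2$ and $e\kappa=b^2$, we obtain

$$\|w\|\le Ca,\qquad\|w^*\|\le Cb. \tag{20}$$

Fix $t$, and let $f(s)=q(\psi(t)-\phi(s))$ for $s\in V_t$. Then $f\ge-Ce$ by (10), and $|f|\le C\beta h$ by (12) and (20). Also $\int k_tf\le Ce$ by (18) and (19). Hence $\int k_t|f|\le Ce$.

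If $|t'-t|\le\theta h$, then $k_{t'}$ is supported in $V_t$ and $j_{t'}\le j_t+C\theta$. Therefore
$$j_{t'}^{\,9-i}\le C\theta^{-i}(j_t^9+\theta^9).$$
Using (15) and $\theta^9\beta h=e$, we conclude that

$$|D^iF_{\psi(t)}(t')|\le Ce\,(\theta h)^{-i},\qquad i=1,2,\quad|t'-t|\le\theta h. \tag{21}$$

Here the subscript of $F$ is held fixed during differentiation. Define the continuous vector field
$$\omega(t)=-(\nabla F_{\psi(t)})(t)\in\mathbb R^d.$$
By (21), $|\mu\omega|\le C\theta^2h$.

**Step 3: an estimate for $q$.** Let $\Delta=|t-t'|\le\theta h/2$, and let primes denote values at $t'$. Expanding the quadratic form in (18) gives the identity

$$\begin{aligned}
q(\psi-\psi')={}&\langle w^*-w^{*\prime},w-w'\rangle-q(\bar\phi-\bar\phi')\\
&+[F_\psi(t')-F_\psi(t)]+[F_{\psi'}(t)-F_{\psi'}(t')].
\end{aligned} \tag{22}$$

Put $\alpha=\sqrt\kappa\,\|w\|$, $\alpha_*=\|w^*\|/\sqrt\kappa$ and $\tau=\sqrt{\kappa/\kappa'}$. By (19), the first term on the right of (22) is at most

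$$C\theta^{22}e-\tfrac12(\alpha^2+\alpha_*^2+\alpha'^2+\alpha_*'^2)+\tau\alpha_*\alpha'+\tau^{-1}\alpha\alpha_*'.$$

By (20), $\alpha,\alpha_*\le C\sqrt e$. By (4) and (19), $|\alpha-\alpha_*|\le C\theta^{11}\sqrt e$. The same bounds hold at $t'$. So the last display is at most

$$(\tau+\tau^{-1}-2)\alpha\alpha'+C\theta^{11}e\le Ce\Delta^2/h^2+C\theta^{11}e.$$

Estimate the second term of (22) by (17), and the two brackets by Taylor's formula and (21). This gives

$$q(\psi-\psi')\le(\omega-\omega')\cdot(t-t')+Ce\frac{\Delta^2}{(\theta h)^2}+C\theta^{11}e. \tag{23}$$

**Step 4: change of variables.** Put $\Theta(t)=t+\mu(t)\omega(t)$. This maps $U$ continuously into $U$. For $s\in U$, the mapping $t\mapsto s-\mu(t)\omega(t)$ sends $V_s$ into itself, so $\Theta$ is onto by Brouwer's theorem. Since $U$ is $\sigma$-compact, $\Theta$ has a Borel right inverse $\Xi$. Define
$$\phi_1=\psi\circ\Xi.$$

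Let $s=\Theta(t)$ and $s'=\Theta(t')$, with $\Delta\le\theta h/2$. Multiply (23) by $\mu$. Since $\mu\theta^{11}e=a^2$ and $|(\mu-\mu')\omega'|\le C\theta^2\Delta$, we get

$$\mu\,q(\psi-\psi')\le|s-s'|\Delta-(1-C\theta)\Delta^2+Ca^2.$$

By (10), (13), (16) and (20), the left side is at least $-C\theta^3(\Delta^2+a^2)$. These two bounds give

$$\Delta\le(1+C\theta)|s-s'|+Ca,\qquad\mu\,q(\psi-\psi')\le|s-s'|^2+Ca^2. \tag{24}$$

Put $h_1=\theta^4h$, so that $a=\theta^3h_1$. Let $s,s'$ lie within $2h_1(t_0)$ of a point $t_0$. Then $t=\Xi(s)$ and $t'=\Xi(s')$ lie within $C\theta^2h(t_0)$ of $t_0$, so (24) applies. With Step 1 and (20), it yields

$$\begin{aligned}
\|u_1(s)-u_1(s')\|&\le(\ell+C\theta)|s-s'|+C\theta^3h_1(t_0),\\
\|y_1^*(s)-y_1^*(s')\|&\le C\theta^2\beta(t_0),\\
q(\phi_1(s)-\phi_1(s'))&\le Ch_1^2/\mu\le C\theta^{10}\beta(t_0)h_1(t_0).
\end{aligned}$$

Moreover $Kh_1\le\theta^{13}\beta$. Each error term has at least one spare factor $\theta$, so for small $\theta_0$ the mapping $\phi_1$ has the asserted regularity. The bounds on $\phi_1(s)-\phi(s)$ follow from (12) and (20), because $s\in V_{\Xi(s)}$. The Claim is proved.

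A dilation of $\mathbb R^d$, with the corresponding change of $r$ and $L$, preserves (11) and the product $Lr$. We may thus assume that $L=\theta_0^3/2$. After replacing $\beta$ by $2\theta_0^{-11}\beta$, the given mapping $\phi$ is $(\theta_0,\theta_0,1)$-regular.

Iterating the Claim gives $(\theta_n,\rho_n,\ell_n)$-regular mappings $\phi_n$, where
$$\theta_n=2^{-n}\theta_0,\qquad\rho_n\le\theta_n,\qquad\ell_n\le1+2C\theta_0\le2.$$
They converge locally uniformly to a mapping $\tilde\phi:U\to\mathcal M$ with the required bounds on $\tilde\phi-\phi$. By (12), the limit is continuous.

Finally, divide a segment $[s,s']$ into consecutive pieces of length $\rho_nr$, evaluated at the initial point of each piece; the last piece may be shorter. Summing the first inequality of (12) gives
$$\|u_n(s)-u_n(s')\|\le(2+\theta_n^2)|s-s'|+o(1).$$
Hence $\operatorname{Lip}(\tilde u)\le2=4\theta_0^{-3}L$. □

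*Proof of Theorem 2.2* Composing with the metric projection onto $X$, we may assume that $X=\mathbb R^d$. Let $\delta=\operatorname{diam}Y>0$ and $y_1\in Y$. Apply Lemma 2.3 with $c=(y_1,0)$, $\kappa=\gamma/\delta$ and $\eta=\gamma\delta/2$. By (4), we obtain a continuous mapping

$$x\mapsto(y(x),y^*(x))\in M(A(x,\cdot))\qquad\text{with }\|y^*\|\le2\gamma. \tag{25}$$

Give $P=\mathbb R^d$ the norm $L|\cdot|$, where $L=K\delta/\gamma$. In this norm $A$ has Lipschitz constant $\gamma/\delta$. Lemma 2.4 applies to $\phi(x)=(x,y(x),y^*(x))$, with $r=\gamma/K$ and $\beta=4\gamma$. It gives a continuous $(\pi,v,v^*):\mathbb R^d\to\mathcal M$ with
$$\operatorname{Lip}(v)\le CL,\qquad|\pi(x)-x|\le C\gamma/K,\qquad\|v^*\|\le C\gamma.$$
Then (6) holds for $\xi(x)=A(\pi(x),v(x))-A(x,v(x))-v^*(x)$, and $\|\xi\|\le C\gamma$. This $\xi$ is continuous if the $A(x,\cdot)$ are norm continuous. It remains to replace $\gamma$ by $\gamma/C$. □

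*Proof of Theorem 2.1* **Step 1: passage to a simplicial complex.** Choose positive continuous functions $\lambda_1<\lambda$, $\gamma_1<\gamma$ and $\varepsilon_1$ with $\varepsilon<\varepsilon_1<\gamma_1\lambda_1$. Given points $x_i\in X$ and finitely supported convex weights $\pi=(\pi_i)$, write $\hat f(\pi)=\sum\pi_if(x_i)$ for any mapping $f$ on $X$. Put
$$B(\pi,y)=\sum\pi_iA(x_i,y),\qquad c(\pi)=\hat y_0(\pi).$$

Every point of $X$ has a neighbourhood $W$ such that, whenever $x$ and all $x_i$ with $\pi_i>0$ belong to $W$,

$$\sup_{y\in Y}\|B(\pi,y)-A(x,y)\|+\hat\gamma_1<\gamma(x),\qquad\|c-y_0(x)\|+\hat\lambda_1<\lambda(x), \tag{26}$$

$$\langle B(\pi,y),c-y\rangle\le\hat\varepsilon_1<\hat\gamma_1\hat\lambda_1\qquad\text{if }y\in Y,\ \|y-c\|\le\hat\lambda_1. \tag{27}$$

This follows from continuity and equi-continuity. For (27) we also use
$$\langle B(\pi,y),c-y\rangle\le\hat\varepsilon+\sum\pi_i\langle B(\pi,y)-A(x_i,y),y_0(x_i)-y\rangle.$$

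Take a locally finite open star-refinement $(U_i)$ of the cover by these neighbourhoods, and choose $x_i\in U_i$. Let $\Sigma$ be its nerve, with the weak topology; this is a paracompact space. Normalizing the functions $\min(1,\operatorname{dist}(\cdot,X\setminus U_i))$ gives a mapping $\chi:X\to\Sigma$. Locally, $\chi$ is a Lipschitz mapping into a finite subcomplex.

Inequality (27) holds on $\Sigma$, and (26) holds whenever $\pi$ belongs to the smallest simplex containing $\chi(x)$. By (26), $B$ is Lipschitz in $\pi$ on each simplex $\sigma$, uniformly in $y$. Let $\mathcal M_\sigma$ be the set $\mathcal M$ for $P=\sigma$, and consider its relatively open subset

$$O_\sigma=\{(\pi,y,y^*)\in\mathcal M_\sigma:\ \|y-c(\pi)\|<\hat\lambda_1(\pi),\ \|y^*\|<\hat\gamma_1(\pi)\}.$$

These sets increase with $\sigma$.

**Step 2: a continuous solution.** Put $\vartheta=\hat\varepsilon_1/(\hat\gamma_1\hat\lambda_1)<1$ and $\eta_0=(1-\vartheta)^2/8$. Apply Lemma 2.3 on $\Sigma$, with centre $(c,0)$, $\kappa=\hat\gamma_1/\hat\lambda_1$ and $\eta=\eta_0\hat\gamma_1\hat\lambda_1$. For the resulting $(y,y^*)$ put
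$$\alpha=\|y-c\|/\hat\lambda_1,\qquad\alpha_*=\|y^*\|/\hat\gamma_1.$$
By (27) and monotonicity on the segment $[c,y]$,
$$\langle y^*,c-y\rangle\le\langle B(\pi,y),c-y\rangle\le\hat\varepsilon_1\max(1,\alpha).$$
Therefore
$$\alpha\alpha_*\le\vartheta\max(1,\alpha)+\eta_0,\qquad|\alpha-\alpha_*|\le\sqrt{2\eta_0}.$$
If $\max(\alpha,\alpha_*)\ge1$, dividing by this maximum gives $1-\sqrt{2\eta_0}\le\vartheta+\eta_0$, which is false. Thus $\phi_0(\pi)=(\pi,y(\pi),y^*(\pi))$ maps every simplex $\sigma$ into $O_\sigma$.

**Step 3: one simplex.** Let $\phi=(u,y^*):\sigma\to O_\sigma$ be continuous, with $u$ Lipschitz on $\partial\sigma$. We show that $\phi$ is homotopic in $O_\sigma$, relative to $\partial\sigma$, to a mapping whose $u$-component is Lipschitz on $\sigma$.

Identify $\sigma$ with a full-dimensional simplex in $\mathbb R^d$, with interior $U$. Precompose $\phi$ with the dilation by $2$ about the barycentre followed by the radial retraction onto $\sigma$. This preserves the relative homotopy class. So we may assume that $u$ is $L_0$-Lipschitz on a neighbourhood of $\partial\sigma$.

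A small multiple of the regularized distance [18, Ch. VI, Theorem 2] is a smooth function $\varrho$ on $U$ with
$$C^{-1}\operatorname{dist}(\cdot,\partial\sigma)\le\varrho\le\operatorname{dist}(\cdot,\partial\sigma),\qquad|D\varrho|\le\tfrac12,\qquad|D^2\varrho|\le\frac1{2\varrho}.$$
Let $m_0$ be a concave, strictly increasing modulus of continuity for both components of $\phi$. For small $\tau>0$ put

$$r=\frac{\tau\varrho}{\tau+\varrho},\qquad L=\max\Big(L_0,\frac{2m_0(\tau)}\tau\Big),\qquad\beta=m_0(r)+KLr.$$

Then (11) holds and $r\le\tau$. The hypothesis of Lemma 2.4 on $u$ follows from the Lipschitz bound where $\varrho\le\tau$, and from $r\ge\tau/2$ elsewhere. The other hypotheses are immediate.

Since $Lr$ and $\beta$ vanish at $\partial\sigma$, the resulting $\tilde\phi$ extends continuously to $\sigma$ and agrees with $\phi$ on $\partial\sigma$. Its $u$-component is Lipschitz. Since $L\tau\to0$, we have $\tilde\phi\to\phi$ uniformly as $\tau\to0$.

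To obtain the homotopy, we construct a retraction $\mathcal R:\sigma\times Z\to\mathcal M_\sigma$. The function $\delta(\pi,z)=\operatorname{dist}(z,M(B(\pi,\cdot)))$ is Lipschitz. On $\{\delta>0\}$, Lemma 2.3 gives a continuous $z'\in M(B(\pi,\cdot))$ with $R_1(z'-z)<\delta^2$. Take $z_0\in M(B(\pi,\cdot))$ within $2\delta$ of $z$. Then
$$0\le q(z'-z_0)\le3\delta^2+2\delta\|z'-z\|-\tfrac12\|z'-z\|^2,$$
so $\|z'-z\|\le6\delta$. Hence $\mathcal R(\pi,z)=(\pi,z')$, extended by the identity on $\mathcal M_\sigma$, is continuous. As $\phi(\sigma)$ is compact, the homotopy $\mathcal R((1-t)\phi+t\tilde\phi)$ stays in $O_\sigma$ for small $\tau$.

**Step 4: gluing.** We construct, by induction on skeleta, a homotopy $H$ on $\Sigma\times[0,1]$ starting at $\phi_0$. We require that $H(\sigma\times[0,1])\subset O_\sigma$ and that the $u$-component of $H(\cdot,1)$ be Lipschitz on every simplex. Recall that a mapping on a finite complex is Lipschitz if it is Lipschitz on each closed simplex.

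On the vertices take $H$ constant in time. Suppose that $H$ is defined on $(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$. This set is a retract of the prism $\sigma\times[0,1]$, so $H$ extends to the prism with values in $O_\sigma$. Replace the mapping on the top face by the one given by Step 3. The new mapping on the boundary of the prism is homotopic in $O_\sigma$ to the old one, so it also extends to the prism. This completes the induction.

Write $H(\chi(x),1)=(\pi(x),v(x),v^*(x))$. This mapping is continuous, and $v$ is locally Lipschitz. Put

$$\xi(x)=B(\pi(x),v(x))-A(x,v(x))-v^*(x).$$

Then (6) holds by the definition of $\mathcal M_\sigma$, and (7) follows from (26) and the definition of $O_\sigma$. If the $A(x,\cdot)$ are norm continuous, then $A$ is jointly continuous, and so $\xi$ is continuous. □

For continuous operators, the passage from continuous to Lipschitz solutions requires neither monotonicity nor admissibility.

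**Corollary 2.5** *Let $X$ be a metric space and let $A:X\times Y\to E^*$ be jointly norm continuous. Suppose that continuous mappings $v_0,\xi_0$ satisfy (6). Then for every continuous $\delta:X\to(0,\infty)$ there are a locally Lipschitz $v$ and a continuous $\xi$ satisfying (6), with $\|v-v_0\|<\delta$ and $\|\xi-\xi_0\|<\delta$.*

*Proof* A partition of unity gives a positive continuous $\lambda\le\delta$ such that
$$\|A(x,y)-A(x,v_0(x))\|<\delta(x)/2\quad\text{if }\|y-v_0(x)\|<\lambda(x).$$
Apply Theorem 2.1 to the constant operators $A(x,v_0(x))+\xi_0(x)$, with $y_0=v_0$, $\gamma=\delta/2$ and $\varepsilon=\gamma\lambda/2$. If $v,\xi_1$ are the resulting mappings, take $\xi=\xi_0+\xi_1+A(\cdot,v_0)-A(\cdot,v)$. □

In particular, for metric $X$ and norm continuous $A$, every solution of the kind asserted in [7] can be approximated by locally Lipschitz solutions of (6).

**Remark 2.6** We compare Theorem 2.1 further with [7].

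(i) For an arbitrary topological space $X$, the theorem gives a continuous $v$. Indeed, the data are continuous, and $A$ is equi-continuous, for a single continuous pseudometric on $X$, and we pass to the metric quotient.

(ii) If $Y$ is bounded, a mapping $y_0$ exists for every constant $\varepsilon>0$. The construction of (25) works on any metric space, and $\langle A(x,y'),y(x)-y'\rangle\le2\gamma\operatorname{diam}Y$ for all $y'\in Y$.

(iii) Suppose that the norm is Fréchet smooth, $\xi$ is continuous, and $\varepsilon,\lambda,\gamma$ are constants with $\gamma<p\varepsilon/\lambda$. Then the perturbation can be given the form (3), but with centres $y_n$ in $E$ rather than in $Y$.

To see this, let $J=\nabla\|\cdot\|^p$. For continuous $f:X\to E^*$, Theorem 2.1 applied to $J-f(x)$ on $E$, starting from $0$ with a large radius, gives a continuous $w$ with $Jw-f$ uniformly as small as we wish. We may therefore choose continuous $w_0,w_1,\dots$ successively so that
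$$\Big\|\frac{\lambda^p}{\varepsilon}\xi-\sum_{i\le n}\mu_iJw_i\Big\|<2^{-n}\min(\mu_n,\mu_{n+1}).$$
Then $w_n\to0$ uniformly, and $\|w_0\|<\lambda$ if $\mu_0$ is close to $1$. The centres are $v-w_n$.

**Remark 2.7** The following examples, all with operators constant in $y$, show the limits of the regularity obtained.

(i) *The solution cannot in general be $C^1$.* Let $Y\subset\mathbb R^2$ be a convex body whose corners are dense in its boundary, and let $A(x,y)=(\cos x,\sin x)$ for $x\in\mathbb R$. If $\xi$ is uniformly small, any $v$ satisfying (6) is non-constant and takes values in $\partial Y$. If $v$ were $C^1$, it would pass through a corner with non-zero velocity. The tangent cone at that corner would then contain a line, which is impossible.

(ii) *For fixed $d$, the order in Theorem 2.2 is optimal.* For $Y=[0,\delta]$ and $A(x,y)=Kx_1$, we must have $v=0$ when $Kx_1>\gamma$, and $v=\delta$ when $Kx_1<-\gamma$. Thus $\operatorname{Lip}(v)\ge K\delta/(2\gamma)$.

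(iii) *The word "locally" in Theorem 2.1 and the dependence on $d$ in Theorem 2.2 are necessary.* Let $Y$ be the unit ball of $c_0$, $X=\ell_1$, $A(x,y)=x$ and $\|\xi\|\le1/4$. At the $2^d$ points $x=d^{-1}(\pm1,\dots,\pm1,0,\dots)$, (6) gives $\langle x,v(x)\rangle\le-1/2$. Averaging over the signs, we find two such points $x,x'$ which differ in one sign and satisfy $\|v(x)-v(x')\|\ge1$. Their distance is $2/d$, so $v$ is not uniformly continuous. The same example restricted to $\mathbb R^d$ gives $C_d\ge\sqrt d/16$.

**Remark 2.8** *Condition (2) is not sufficient, either in Theorem 2.1 or in [7, Theorem 2.1], even when $X$ is a point.* The example is based on Wald's game of naming the larger integer. For related constructions in non-reflexive spaces, see [1].

Let $F$ be James' space, which is non-reflexive and has a separable bidual. By James' criterion [10], there are bounded sequences $a_n\in F$ and $f_n\in F^*$ with $f_m(a_n)=1$ for $m\le n$ and $f_m(a_n)=0$ for $m>n$. Put $w_n=(a_n,f_n)$, and let $W$ be their closed convex hull. Define a bounded skew operator on $F\times F^*$ by
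$$\langle T(a,f),(b,g)\rangle=g(a)-f(b).$$
Then $\langle Tw_m,w_n\rangle=-1$ for $n>m$. Hence $\langle Tw,w_n\rangle\to-1$ for every $w\in W$.

The space $E=\mathbb R\times F\times F^*$ has a separable dual, so it has an equivalent Fréchet smooth norm [4], which we fix. For large $N$ let
$$Y=\{t(N,w):0\le t\le1,\ w\in W\},\qquad A(s,w)=(0,Tw).$$
Condition (2) holds, as $z=0$ shows. The point $y_0=(N,w_1)$ satisfies the hypothesis with
$$\varepsilon=\sup_{w,w'\in W}|\langle Tw,w'\rangle|,$$
which is independent of $N$.

Take $\lambda=cN$, with $c>0$ small and independent of $N$. Every $v=t(N,w)\in Y$ with $\|v-y_0\|<\lambda$ then has $t\ge1/2$. For $z_n=t(N,w_n)$,
$$\langle A(v),v-z_n\rangle\to t^2\ge1/4,$$
while $\|v-z_n\|$ is bounded independently of $n$ and $N$. The perturbation in (3) has norm $O(1/N)$ on $Y$, and so does the one in (7) when $\gamma=2\varepsilon/\lambda$. For large $N$, neither can make $v$ a solution.

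**Open question.** *What is the order of growth of the best constant $C_d$ in Theorem 2.2?*

## 3 Application to differential variational inequalities

A differential variational inequality, in the sense of Pang and Stewart [16], couples a differential equation with a variational inequality whose parameter is the state. Peano's existence theorem fails in every infinite dimensional Banach space [8], so inserting a merely continuous selection into the equation does not guarantee a solution. A locally Lipschitz selection does.

**Theorem 3.1** *Let $X$ be a Banach space and let $Y$ be bounded. Suppose that $\{A(\cdot,y):y\in Y\}$ is equi-continuous and that all convex combinations of the $A(x,\cdot)$ are admissible. Let $f:X\times Y\to X$ be bounded and locally Lipschitz. Then for every $\gamma>0$ there is $\xi:X\to E^*$, with $\|\xi\|<\gamma$, having the following property. For every $x_0\in X$ there are a $C^1$ curve $x:\mathbb R\to X$ and a locally Lipschitz curve $y:\mathbb R\to Y$ such that $x(0)=x_0$ and, for all $t$,*

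$$\dot x(t)=f(x(t),y(t)),\qquad\langle A(x(t),y(t))+\xi(x(t)),y(t)-z\rangle\le0\quad\forall z\in Y.$$

*Proof* Theorem 2.1 and Remark 2.6(ii) give a locally Lipschitz $v$ and a mapping $\xi$ satisfying (6), with $\|\xi\|<\gamma$. The vector field $x\mapsto f(x,v(x))$ is bounded and locally Lipschitz. By the Picard–Lindelöf theorem it has a global integral curve $x(\cdot)$ through $x_0$. Take $y(t)=v(x(t))$. □
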